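# How Adaptive Should a Random Subspace Be? Sharp Recovery Rates and Optimal Embeddings for Non-Smooth Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized subspace methods approximate the minimizer of $f(Ax)+\frac\lambda2\|x\|_2^2$ by solving a problem in $m$ random directions. Lacotte and Pilanci showed that directions drawn with covariance $A^\top A$ can be much better than isotropic ones. We ask which covariance is best when $f$ is non-smooth. For every data matrix, every Gaussian embedding and every norm in which $f$ is Lipschitz, we bound the error of the best recovery map from both sides by a Gaussian-width fixed point. For bounded data and $L_p$-Lipschitz losses with $2<p<\infty$, the covariance $(A^\top A)^{2/p}$ gives worst-case error of order $m^{-1/4-1/(2p)}$. No embedding does better, and every other power of $A^\top A$ is polynomially worse. Isotropic directions give $m^{-1/4}$, the data covariance gives $m^{-2/(p+2)}$, and power iterations degrade the rate toward $m^{-1/p}$. Under polynomial spectral decay, one Sobolev-type matrix exhibits all the corresponding rates. Finally, a sketch with both adaptive and oblivious columns attains the optimal rate by ordinary dual recovery, without knowledge of $p$ or of the decay.

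## I. Introduction

Many learning problems with a large number of features take the form
$$x^*:=\operatorname*{argmin}_{x\in\mathbb R^d}\Big\{F(x):=f(Ax)+\frac\lambda2\|x\|_2^2\Big\},\tag{1}$$
where $A\in\mathbb R^{n\times d}$ and $f$ is convex. A random subspace method draws an embedding $S\in\mathbb R^{d\times m}$, solves a problem involving only $f(AS\alpha)$, and maps the result back to $\mathbb R^d$.

Zhang et al. [3] use an oblivious embedding and recover $x^*$ through the dual solution, an approach extended to non-smooth losses in [4]. Xu et al. [5] and Lacotte, Pilanci and Pavone [2] use the adaptive embedding $A^\top\widetilde S$. Lacotte and Pilanci [1] compare the two and find in favor of adaptivity. They also propose the power method $(A^\top A)^qA^\top\widetilde S$, which follows the top singular vectors more closely still.

These embeddings are points on a continuous scale of adaptivity, and it is natural to ask where the optimum lies. *We show that it lies in general strictly between the oblivious and the adaptive embedding, at a point determined by the geometry of the loss.* Our lower bounds hold for every recovery map, so they describe the subspaces themselves. The recovery lower bounds of [1] concern two particular estimators with oblivious embeddings. Optimal embeddings for sketched least squares and the randomized SVD were identified by Epperly and Webber [7], but we know of no such result for non-smooth instances of (1).

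Our analysis reduces recovery to a question about random sections of convex bodies. Fixed points of the Gaussian width are a classical tool for their Euclidean radius [9], [10], and sections of ellipsoids and $\ell_p$-ellipsoids are studied in [11], [12]. Here the relevant quantity is the square root of the radius of a section, measured in the polar norm of the body. Accordingly, our optimal exponent is half of Kashin's exponent for widths of Sobolev classes [13].

The embedding in our algorithm is an orthogonal projection followed by a random projection of the residual. It was introduced by Błasiok and Tsourakakis [14] to preserve pairwise distances. Our contribution is its analysis and optimality for (1).

### A. Notations and assumptions

We fix a norm $\|\cdot\|$ on $\mathbb R^n$, with dual $\|\cdot\|_*$, and assume that $f$ is convex and $L$-Lipschitz in this norm. By rescaling we take $L=\lambda=1$. In general, all errors below are multiplied by $L/\lambda$. The solution $x^*$ lies in the symmetric convex set
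$$T:=\{A^\top z:\|z\|_*\le1\},\qquad\text{which satisfies}\qquad\max_{u\in T}\langle u,v\rangle=\|Av\|.\tag{2}$$

Our main examples are the norms $\|w\|_{L_p}:=(\frac1n\sum_i|w_i|^p)^{1/p}$. The averaged hinge loss corresponds to $p=1$ and $L_p$-regression to general $p$. Maximum and distributionally robust losses correspond to $p=\infty$.

We write $a_i$ for the rows of $A$, $\sigma_j$ for its singular values, and $C:=A^\top A/n$. For a set $V$, $\operatorname{rad}(V):=\sup_{v\in V}\|v\|_2$ and $\omega(V):=\mathbb E\sup_{v\in V}\langle v,g\rangle$. For a projector $P$, $P^\perp:=I-P$. The vector $g$ and the matrices $G,\widetilde S$ have independent $\mathcal N(0,1)$ entries. Constants hidden by $\lesssim$ and $\asymp$ depend only on $p$ and on the parameters $\nu,\beta$ introduced below.

### B. Randomized sketches and recovery maps

An *embedding* is a random matrix $S\in\mathbb R^{d\times m}$ whose law may depend on $A$ and on the norm, but not on $f$. It is *oblivious* if its law depends on $A$ only through its dimensions. We pay particular attention to the family
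$$S_\beta:=C^\beta G,\qquad\beta\ge0.$$
Up to scaling, $\beta=0$ is the oblivious Gaussian embedding, $\beta=\frac12$ is the adaptive embedding of [1], and $\beta=q+\frac12$ is the power method.

A *recovery map* is any measurable, possibly randomized function $\widehat x$ of $A$, of $S$, and of the values and subdifferentials of $f$ on $\operatorname{range}(AS)$. The minimax error of an embedding is
$$\mathfrak M(A,S):=\inf_{\widehat x}\ \sup_f\ \mathbb E\|\widehat x-x^*\|_2,$$
where the supremum runs over convex 1-Lipschitz functions.

This model allows any regularizer in the low-dimensional problem and any post-processing. In particular, it contains the *first-order estimators*
$$\widehat x_Q:=-A^\top y^*,\qquad y^*\in\operatorname*{argmin}_y\Big\{f^*(y)+\tfrac12\|Q^\top A^\top y\|_2^2\Big\},\tag{3}$$
where $f^*$ is the Fenchel conjugate and $\operatorname{range}(Q)=\operatorname{range}(S)$. Indeed, if $\alpha^*$ minimizes $f(AQ\alpha)+\frac12\|\alpha\|_2^2$, the solutions $y^*$ are the elements of $\partial f(AQ\alpha^*)$ with $\alpha^*=-Q^\top A^\top y^*$. In [3], $Q=G/\sqrt m$. In [1], $Q$ is an orthonormal basis of $\operatorname{range}(S)$.

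Since $Q\alpha^*=QQ^\top\widehat x_Q$, monotonicity of $\partial f$ gives
$$\langle\widehat x_Q-x^*,\ QQ^\top\widehat x_Q-x^*\rangle\le0.\tag{4}$$

## II. An overview of our contributions

The quality of an embedding is governed by the seminorm
$$D_S(x):=\min_\alpha\|A(x-S\alpha)\|=\max\{\langle x,u\rangle:u\in T,\ S^\top u=0\}.\tag{5}$$
The second expression is the dual formula for the distance to a subspace.

**Proposition 1 (Recovery is the square root of approximation).** *Let $A$, the norm and the embedding $S$ be arbitrary.*

*(a) There is a recovery map $\bar x$ with $\|\bar x-x^*\|_2^2\le2D_S(x^*)$ for every $f$.*

*(b) For all $x\in T$ and $\varepsilon>0$, we have $\mathfrak M(A,S)\ge\frac1{100}\sqrt\varepsilon\ \mathbb P\{D_S(x)\ge\varepsilon\}$.*

### A. Main contribution

Fix a decay parameter $\nu\ge0$ and set $s:=1+\nu$. For $t>0$, let $\Pi_t$ project onto the eigenvectors of $C$ with eigenvalue at most $t^{-s}$. We consider the class
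$$\mathcal A_\nu:=\Big\{A:\ \max_i\|\Pi_ta_i\|_2\le t^{-\nu/2}\ \text{ for all }t>0\Big\},$$
with $n$ and $d$ arbitrary. The class $\mathcal A_0$ consists of all matrices whose rows have norm at most one. For $\nu>0$, the class contains, up to a constant factor, every matrix with $\sigma_j\asymp\sqrt n\,j^{-(1+\nu)/2}$ whose left singular vectors have entries $O(n^{-1/2})$. Define
$$h:=\frac\nu2+\frac1{\max\{p,2\}},\qquad\beta_*:=\frac hs,\qquad
\gamma(\beta):=\begin{cases}\dfrac s2\Big(\beta+\dfrac12\Big),&\beta\le\beta_*,\\[2mm] h\,\dfrac{\beta+1/2}{\beta+\beta_*},&\beta>\beta_*.\end{cases}$$

**Theorem 1 (The optimal degree of adaptivity).** *Let the norm be $L_p$ with $1\le p<\infty$, and set $\gamma_*:=\gamma(\beta_*)=\frac h2+\frac s4$.*

*(a) For every $\beta\ge0$,*
$$\sup_{A\in\mathcal A_\nu}\mathfrak M(A,S_\beta)\asymp m^{-\gamma(\beta)}.$$

*(b) For each $m$, some $A\in\mathcal A_\nu$ satisfies $\mathfrak M(A,S)\gtrsim m^{-\gamma_*}$ for every embedding $S$ with $m$ columns.*

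*(c) Every oblivious embedding satisfies $\sup_{A\in\mathcal A_\nu}\mathfrak M(A,S)\gtrsim m^{-s/4}$.*

*The lower bounds need only $n$ and $d$ polynomial in $m$. For $p=\infty$ they hold unchanged, and the upper bound holds with an extra factor $\log^2(en)$.*

For $2<p<\infty$ we have $0<\beta_*<\frac12$. The exponent $\gamma$ then increases strictly up to $\beta_*$ and decreases strictly afterwards. Thus $S_{\beta_*}$ is optimal among all embeddings, and no other $S_\beta$ is.

### B. Comparison to existing work

**Table I.** Exponent $\gamma$ of the worst-case error $m^{-\gamma}$. The last three columns take $\nu=0$, and logarithms are ignored for $p=\infty$.

| Embedding | Recovery map | General | $p\le2$ | $p=4$ | $p=\infty$ |
|---|---|---|---|---|---|
| Oblivious | Best | $s/4$ | $1/4$ | $1/4$ | $1/4$ |
| Adaptive | Estimator of [1] | $h$ | $1/2$ | $1/4$ | $0$ |
| Adaptive | Best | $2hs/(2h+s)$ | $1/2$ | $1/3$ | $0$ |
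| Power method, $q\to\infty$ | Best | $h$ | $1/2$ | $1/4$ | $0$ |
| $S_{\beta_*}$ | Best | $h/2+s/4$ | $1/2$ | $3/8$ | $1/4$ |
| Algorithm 1 | Estimator (3) | $h/2+s/4$ | $1/2$ | $3/8$ | $1/4$ |

For $p\le2$, Theorem 8 of [1] gives the rate $m^{-s/2}$, and Theorem 1(b) shows that this rate is minimax optimal.

For $p>2$, both the estimator and the subspace of [1] lose a power of $m$. The exponent of that estimator is the minimum of $h$ and $s/2$. The best exponent available from its subspace is their harmonic mean, while the optimum is their arithmetic mean.

### C. Statement of additional contributions

Theorem 1(a) follows from a two-sided bound for every matrix, norm and Gaussian covariance (Theorem 2, Section III). In Section IV we describe a single matrix that exhibits all the rates of Theorem 1(a) when $\nu>0$. We also show that no choice of subspace improves the exponent of the estimator of [1], even on noiseless $L_p$-regression (Proposition 2). In Section V we attain the optimal rate with three passes over the data (Theorem 3).

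## III. Non-smooth, convex optimization in Gaussian subspaces

### A. Recovery error for an arbitrary covariance

Let $S=BG$, where $B$ is a fixed matrix with $d$ rows. For $r\ge0$ and $k>0$, define
$$T_r:=\{u\in T:\|B^\top u\|_2\le r\},\qquad r(k):=\max\{r\ge0:\omega(B^\top T_r)\ge r\sqrt k\},$$
$$\mathcal Z(k):=\max_{u\in T_{r(k)}}\|Au\|.$$
These quantities are deterministic.

**Theorem 2 (Minimax error of a Gaussian embedding).** *For every $A$, $B$, $m$ and every norm,*
$$\frac1{250}\sqrt{\mathcal Z(81m)}\ \le\ \mathfrak M(A,BG)\ \le\ \sqrt{2\mathcal Z(m/16)}+\sqrt2\,\operatorname{rad}(T)\,e^{-m/10}.$$
*With probability at least $1-e^{-m/10}$, the bound $\|\bar x-x^*\|_2^2\le2\mathcal Z(m/16)$ holds for all $f$ simultaneously.*

In the Euclidean setting of [1], $\mathcal Z$ can be evaluated for every spectrum. Let
$$R_a(k):=\min\Big\{\sigma_1,\Big(\frac1k\sum_{j>k}\sigma_j^a\Big)^{1/a}\Big\}.$$

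**Corollary 1 (Euclidean Lipschitz losses).** *Let the norm be $\|\cdot\|_2$. For the adaptive embedding $B=A^\top$,*
$$R_4(128m)^2\le\mathcal Z(81m)\le\mathcal Z(m/16)\le R_4(m/64)^2.$$
*For the oblivious embedding $B=I$, the same holds with $\sigma_1R_2$ in place of $R_4^2$.*

The adaptive subspace therefore supports an error given by the fourth-moment tail of the spectrum, whereas the guarantee of [1] involves the second-moment tail. The oblivious subspace supports only the geometric mean of $R_2$ and $\sigma_1$.

### B. Polynomial spectral decay

For $L_p$ norms, the set $T$ is no longer an ellipsoid. The exponent $\beta_*$ identifies an ellipsoid that contains it.

**Lemma 1 (Sobolev-type inequality).** *Let $A\in\mathcal A_\nu$ and $2\le p<\infty$. Then $C\preceq I$, $\max_i\|a_i\|_2\le1$, and for all $t>0$,*
$$\operatorname{rank}(\Pi_t^\perp)\le2^st,\qquad\max_i\|C^{-\beta_*}\Pi_t^\perp a_i\|_2\le\kappa_p\,t^{1/p},\qquad\kappa_p:=\frac{2^{\nu/2}}{1-2^{-1/p}}.\tag{6}$$
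*Moreover, there is $K=K(p,\nu)\ge1$, with $K\le3\kappa_p$ for $p\ge3$, such that*
$$\|Av\|_{L_p}\le K\|C^{\beta_*}v\|_2\quad\text{for all }v.\tag{7}$$

*Proof of the upper bound in Theorem 1.* A loss that is 1-Lipschitz in $L_p$ with $p<2$ is 1-Lipschitz in $L_2$, so we may assume $p\ge2$. Take $B=C^\beta$ and split $g=\Pi_t^\perp g+\Pi_tg$. By (2) and (6),
$$\omega(C^\beta T_r)\le r\sqrt{2^st}+\mathbb E\|AC^\beta\Pi_tg\|_{L_p}\le r\sqrt{2^st}+\sqrt p\;t^{-s\beta-\nu/2}.$$
The last step uses that each coordinate of $AC^\beta\Pi_tg$ is Gaussian with standard deviation at most $t^{-s\beta-\nu/2}$. Choosing $2^st=m/64$ gives
$$r:=r(m/16)\lesssim\sqrt p\;m^{-s(\beta+1/2)}.$$

Let $u\in T_r$. By (2) and (7), $u=C^{\beta_*}v$ with $\|v\|_2\le K$, and $\|Au\|_{L_p}\le K\|C^{2\beta_*}v\|_2$. If $\beta\le\beta_*$, then $\|C^{2\beta_*}v\|_2\le\|C^\beta u\|_2\le r$. If $\beta>\beta_*$, Hölder's inequality with $\eta:=2\beta_*/(\beta+\beta_*)$ gives
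$$\|C^{2\beta_*}v\|_2\le\|C^{\beta+\beta_*}v\|_2^{\eta}\,\|v\|_2^{1-\eta}\le Kr^\eta.$$
In both cases $\sqrt{\mathcal Z(m/16)}\lesssim Kp^{1/4}m^{-\gamma(\beta)}$, with a hidden constant independent of $p$. Since $\operatorname{rad}(T)\le1$, Theorem 2 gives the claim.

For the $L_\infty$ norm, apply this bound with $p=3+\log n$. Then $\|w\|_\infty\le e\|w\|_{L_p}$, $K=O(p)$, and the exponent is at least its value at $p=\infty$. ∎

## IV. Lower bounds on a Sobolev-type matrix

Let $n$ be a power of two. For each *level* $N\in\{1,2,4,\dots,n/2\}$, split the rows into $N$ consecutive blocks of equal length. Let $\psi_{N,j}\in\mathbb R^n$ equal $+1$ on the first half of block $j$, $-1$ on its second half, and $0$ elsewhere.

The *wavelet matrix* $A$ has the orthogonal columns $N^{-\nu/2}\psi_{N,j}$. Its Gram matrix $AA^\top$ is a dyadic Sobolev kernel, and $C$ is diagonal with entry $N^{-s}$ on level $N$.

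For $\nu>0$ and $c>0$, the rows of $cA$ satisfy $\|\Pi_ta_i\|_2^2\le c^{2/s}t^{-\nu}/(1-2^{-\nu})$. Hence $cA\in\mathcal A_\nu$ for a constant $c$. For $\nu=0$, we set to zero all levels except the one or two used in a given argument, and take $c=2^{-1/2}$. Errors scale linearly in $c$, so we omit this factor.

On block $j$ of level $N$, the entrywise product of $\psi_{N,j}$ and $Av$ has average $N^{-\nu/2}v_{N,j}$. Writing $v_N\in\mathbb R^N$ for the level-$N$ coordinates of $v$, Jensen's inequality gives
$$\|Av\|_{L_p}\ge N^{-\nu/2-1/p}\|v_N\|_p\ge N^{-\nu/2-1}\|v_N\|_1.\tag{8}$$
By (2), $T$ therefore contains the following coordinate vectors and cube on level $N$:
$$N^{-\nu/2-1/p}e_{N,j}\in T,\qquad N^{-\nu/2-1}[-1,1]^N\subset T.\tag{9}$$

The cube at a level of order $m$ forces $r(81m)$ to be large. A weakly adaptive embedding then resolves the coarsest level poorly, while a strongly adaptive one misses coordinate vectors on finer levels. Appendix B makes this precise. For the estimator of [1], the obstruction is more direct.

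**Proposition 2 (Limits of orthonormal embeddings).** *Let $2\le p\le\infty$, and let $A$ be the wavelet matrix with $n\ge16m$. Let $Q$ be any embedding with at most $m$ orthonormal columns. There is a vector $b$ such that, for $f(w)=\|w-b\|_{L_p}$,*
$$\mathbb E\|\widehat x_Q-x^*\|_2\gtrsim m^{-h}.$$

*Proof.* Let $P=QQ^\top$ and pick a level $N\in[4m,8m)$. Some $j$ has $\mathbb E\|Pe_{N,j}\|_2^2\le\frac14$. Put $x=N^{-h}e_{N,j}\in T$ and $b=Ax/2$. Then $x^*=x/2$, because $0\in\partial F(x/2)=T+x/2$.

By (3), $\widehat x_Q$ maximizes $\langle u,x\rangle-\|Pu\|_2^2$ over $u\in T$. Comparing with $u=x$ gives $\langle\widehat x_Q-x^*,x\rangle\ge\frac12\|x\|_2^2-\|Px\|_2^2$. The expected error is thus at least $N^{-h}/4$. ∎

## V. An optimal algorithm with adaptive and oblivious columns

The embedding $S_{\beta_*}$ depends on $p$ and $\nu$, and the map $\bar x$ may be as costly as solving (1). The following algorithm has neither drawback.

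**Algorithm 1 (Hybrid sketch of size $m=2k$).**

1. Compute an orthonormal basis $U$ of the range of $A^\top\widetilde S$, where $\widetilde S\in\mathbb R^{n\times k}$. Let $P=UU^\top$.
2. Draw $G\in\mathbb R^{d\times k}$ independently and set $Q=[\,U,\ P^\perp G/\sqrt k\,]$.
3. Solve the sketched program (3) and return $\widehat x_Q=-A^\top y^*$.

Like the prototype algorithm of [1], it makes three passes over $A$. By Proposition 2, it is essential not to orthonormalize the second block of $Q$.

**Theorem 3 (Optimality of the hybrid sketch).** *Let $A$, the norm and the projector $P$ be arbitrary, and put $W:=\omega(P^\perp T)/\sqrt k$. For every $f$ and any choice of $y^*$,*
$$\mathbb E_G\|\widehat x_Q-x^*\|_2\le4\sqrt{W\,\|P^\perp x^*\|_2}+c_0W,\tag{10}$$
*where $c_0$ is a universal constant. If $A\in\mathcal A_\nu$, the norm is $L_p$ with $p<\infty$, and $k\ge4$, then Algorithm 1 satisfies*
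$$\mathbb E\|\widehat x_Q-x^*\|_2\lesssim m^{-\gamma_*}.$$
*For $p=\infty$, the same holds with an extra factor $\log(en)$.*

The second claim rests on the following estimate.

**Lemma 2 (Residual of the adaptive block).** *Let $A\in\mathcal A_\nu$, $2\le p<\infty$ and $k\ge4$, and let $P$ be as in Algorithm 1. There is a random variable $\zeta\ge1$ such that*
$$\mathbb E\zeta\lesssim1,\qquad\operatorname{rad}(P^\perp T)\le K\zeta k^{-h},\qquad\omega(P^\perp T)\lesssim\sqrt p\,\zeta k^{-\nu/2}.$$
*The hidden constants depend only on $\nu$.*

Without the oblivious block, (4) gives $\|\widehat x_U-x^*\|_2\le\|P^\perp\widehat x_U\|_2\le\operatorname{rad}(P^\perp T)$. Lemma 2 and Proposition 2 thus establish the second row of Table I. The oblivious block replaces this radius by its geometric mean with $W$, up to the additive term in (10).

## VI. Conclusion

For non-smooth losses, the best subspace depends on the norm in which the loss is Lipschitz as well as on the spectrum of the data. The adaptive embedding of [1] is minimax optimal for $p\le2$. For $2<p<\infty$, the only optimal power of the data covariance is a fractional one, and a hybrid sketch matches it for all $p$ and $\nu$ at once.

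Our results are sharp up to constants for finite $p$ and up to logarithms for $p=\infty$. Except in Proposition 2, the lower bounds are worst cases over a Lipschitz class, and an individual loss may be easier.

## Appendix A. Analysis of general and Gaussian sketches

### A. Proof of Proposition 1

**Part (a).** Define
$$\bar f(w):=\inf_\alpha\{f(AS\alpha)+\|w-AS\alpha\|\}.$$
This function is convex and is determined by the values of $f$ on $\operatorname{range}(AS)$. Since $f$ is 1-Lipschitz, $f(Ax)\le\bar f(Ax)\le f(Ax)+2D_S(x)$.

Let $\bar x$ minimize $\bar F(x):=\bar f(Ax)+\frac12\|x\|_2^2$. Both $F$ and $\bar F$ are 1-strongly convex, so
$$\|\bar x-x^*\|_2^2\le\big[F(\bar x)-F(x^*)\big]+\big[\bar F(x^*)-\bar F(\bar x)\big]\le2D_S(x^*).$$

**Part (b).** We construct two losses that differ only near a segment of the line through $Ax$. Write $x=A^\top z$ with $\|z\|_*\le1$. We may assume $\rho:=\|x\|_2>0$. Set
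$$\tau:=\frac{\min\{\rho,\sqrt\varepsilon\}}{32\rho},\qquad\delta(w):=\min_{t\in\mathbb R}\|w-tAx\|,\qquad\ell(w):=\langle z,w\rangle-\frac{\rho^2}4,$$
and define
$$f_\pm(w):=-\tfrac14\langle z,w\rangle+\max\Big\{\tfrac14\delta(w)+2\tau|\ell(w)|,\ \ 3\tau^2\rho^2\mp\tau\ell(w)\Big\}.$$
Both functions are convex and 1-Lipschitz.

Let $x_\pm:=(\frac14\pm\tau)x$. At $w=Ax_\pm$ we have $\delta=0$ and $\ell=\pm\tau\rho^2$, so both terms in the maximum equal $2\tau^2\rho^2$. Hence $-(\frac14\pm\tau)z\in\partial f_\pm(Ax_\pm)$, and $x_\pm$ solves (1) with the loss $f_\pm$.

The two losses coincide outside the closed set
$$\mathcal K:=\{w:\tfrac14\delta(w)+\tau|\ell(w)|\le3\tau^2\rho^2\}.$$
Any $w\in\mathcal K$ has $|\ell(w)|\le3\tau\rho^2$ and can be written as $w=tAx+w'$ with $\|w'\|\le12\tau^2\rho^2$. Pairing with $z$ gives $t\ge\frac14-3\tau-12\tau^2\ge\frac18$. If such a $w$ lies in $\operatorname{range}(AS)$, then
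$$D_S(x)\le\|w'\|/t\le96\tau^2\rho^2<\varepsilon.$$

On the event $D_S(x)\ge\varepsilon$, the two losses therefore agree on a neighborhood of $\operatorname{range}(AS)$, and a recovery map returns the same output for both. Since $\|x_+-x_-\|_2=2\tau\rho$,
$$\mathfrak M(A,S)\ge\tfrac1{32}\min\{\|x\|_2,\sqrt\varepsilon\}\ \mathbb P\{D_S(x)\ge\varepsilon\}.\tag{11}$$
This proves the claim when $\rho\ge\sqrt\varepsilon/2$.

Suppose now that $\rho<\sqrt\varepsilon/2$ and that the probability in (11) is positive. Let $y\in T$ have maximal Euclidean norm. By (5), $\varepsilon\le\rho\|y\|_2$, so $\|y\|_2\ge2\sqrt\varepsilon$. The points $(x\pm y)/2$ lie in $T$, have norm at least $\frac34\sqrt\varepsilon$, and sum to $x$. One of them, say $x'$, satisfies
$$\mathbb P\{D_S(x')\ge\varepsilon/2\}\ge\tfrac12\,\mathbb P\{D_S(x)\ge\varepsilon\}.$$
Applying (11) to $(x',\varepsilon/2)$ gives the constant $1/(64\sqrt2)>1/100$. ∎

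### B. Proof of Theorem 2

We use Gordon's min–max inequality [8], [9], combined with Gaussian concentration. Let $X$ be a compact subset of a unit sphere, let $Y$ be compact, and let $H$ be a standard Gaussian matrix. Then, with probability at least $1-e^{-t^2/2}$,
$$\min_{x\in X}\max_{y\in Y}\langle x,Hy\rangle\ge\omega(Y)-\operatorname{rad}(Y)\,\big(\omega(X)+t\big).\tag{12}$$

**Upper bound.** Fix $r>r(m/16)$, and let $X$ be the set of unit vectors in $r^{-1}B^\top T$. If $X$ is nonempty, then $\omega(X)\le\sqrt m/4$. Apply (12) with $t=\sqrt{m/5}$ and with $Y$ the unit sphere of $\mathbb R^m$, for which $\omega(Y)\ge\sqrt{m/2}$. With probability at least $1-e^{-m/10}$, no point of $X$ lies in $\ker G^\top$.

Since $T$ is convex and contains $0$, this implies $T\cap\ker S^\top\subset T_r$. Letting $r$ decrease to $r(m/16)$ preserves the probability bound. On the resulting event, (2) and (5) give $D_S(x)\le\mathcal Z(m/16)$ for all $x\in T$. Off this event, $D_S(x)\le\operatorname{rad}(T)^2$. Proposition 1(a) gives both upper bounds.

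**Lower bound.** We move an extremal point into $\ker S^\top$ by a bounded correction, in the spirit of the quotient property of compressed sensing [15].

Let $r=r(81m)$ and $\mathcal Z=\mathcal Z(81m)$. Choose $u_0\in T_r$ and $x\in T$ with $\langle x,u_0\rangle=\mathcal Z$. Apply (12) with $X$ the unit sphere of $\mathbb R^m$, $Y=B^\top T_r$ and $t=2\sqrt m$. With probability at least $1-e^{-2m}$, the convex set $S^\top T_r$ contains the centered ball of radius $6r\sqrt m$. Also, $\|S^\top u_0\|_2\le3r\sqrt m$ with probability at least $1-e^{-2m}$.

On both events, there is $u_1\in T_r$ with $S^\top u_1=2S^\top u_0$. The point $(2u_0-u_1)/3$ lies in $T\cap\ker S^\top$, and $\langle x,u_1\rangle\le\|Au_1\|\le\mathcal Z$. By (5),
$$\mathbb P\{D_S(x)\ge\mathcal Z/3\}\ge1-2e^{-2m}\ge0.72.\tag{13}$$
Proposition 1(b) completes the proof. ∎

### C. Proof of Corollary 1

In both cases $B^\top T$ is an ellipsoid, with semi-axes $v_j$ as follows.

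- If $B=A^\top$, then $v_j=\sigma_j^2$ and $\mathcal Z(k)=\min\{r(k),\sigma_1^2\}$.
- If $B=I$, then $v_j=\sigma_j$ and $\mathcal Z(k)=\sigma_1\min\{r(k),\sigma_1\}$.

It remains to estimate $r(k)$, by a standard computation for ellipsoids (compare [11]). Let $\theta(k):=(\frac1k\sum_{j>k}v_j^2)^{1/2}$. Separating the first $\lfloor k\rfloor$ axes gives $\omega(B^\top T_r)\le\sqrt k\,(r+\theta(k))$. Hence $r(m/16)\le\theta(m/64)$.

Conversely, take $k=128m$ and $r=\theta(k)$. Whether or not $v_k\ge r$, we have $\sum_j\min\{v_j,r\}^2\ge kr^2$. The set $B^\top T_r$ contains the ellipsoid with semi-axes $\min\{v_j,r\}$. By Jensen's inequality, its width is at least $r\sqrt{2k/\pi}\ge9r\sqrt m$. Hence $r(81m)\ge\theta(128m)$. ∎

### D. Proof of Lemma 1

Let $c_1\ge c_2\ge\cdots$ be the eigenvalues of $C$. Averaging over the rows gives
$$\operatorname{tr}(C\Pi_t)\le t^{-\nu}.\tag{14}$$
Taking $t=c_1^{-1/s}$ shows that $c_1\le1$. Thus $\Pi_t=I$ for $t\le1$, and $\|a_i\|_2\le1$.

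Write $t_j=2^{-j}t$ and $\Pi_t^\perp=\sum_{j\ge0}E_j$, where $E_j:=\Pi_{t_j/2}-\Pi_{t_j}$. On the range of $E_j$, the eigenvalues of $C$ exceed $t_j^{-s}$. Therefore
$$\operatorname{rank}E_j\le t_j^s(t_j/2)^{-\nu}=2^\nu t_j,\qquad\|C^{-\beta_*}E_ja_i\|_2\le t_j^h(t_j/2)^{-\nu/2}=2^{\nu/2}t_j^{1/p}.$$
Summing over $j$ proves (6).

For $p=2$, (7) is an identity with $K=1$. For $p>2$, we follow the frequency-splitting proof of the Sobolev inequality by Chemin and Xu [16]. Normalize $\|C^{\beta_*}v\|_2=1$, and let $v_j$ be the coordinates of $v$ in an eigenbasis of $C$.

By (6), $\|A\Pi_t^\perp v\|_\infty\le\kappa_pt^{1/p}$. Chebyshev's inequality and $\kappa_p\ge1$ then give
$$\tfrac1n\#\{i:|(Av)_i|>2\kappa_pt^{1/p}\}\le t^{-2/p}\|A\Pi_tv\|_{L_2}^2=t^{-2/p}\sum_{j:\,c_j\le t^{-s}}c_jv_j^2.$$
Integrating over $t>0$ yields
$$\frac{\|Av\|_{L_p}^p}{(2\kappa_p)^p}\le\sum_{j:\,c_j>0}c_jv_j^2\int_0^{c_j^{-1/s}}t^{-2/p}\,dt=\frac p{p-2}\sum_jc_j^{2\beta_*}v_j^2=\frac p{p-2}.$$
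Thus (7) holds with $K=2\kappa_p(p/(p-2))^{1/p}$. ∎

## Appendix B. Proof of the lower bounds in Theorem 1

Let $A$ be the wavelet matrix, and fix the level $N\in[128m,256m)$. We take $n$ large enough that all levels used below exist.

### A. Arbitrary embeddings

Let $V\subset\mathbb R^N$ be the span of the level-$N$ coordinates of the columns of $S$. Then $\dim V\le m$. We write $P_V$ for the projector onto $V$.

Suppose first that $p\ge2$, and let $x_j=N^{-h}e_{N,j}\in T$. By (8) and Hölder's inequality,
$$D_S(x_j)\ge N^{-2h}\min_{v\in V}\|e_j-v\|_p\ge N^{-2h+1/p-1/2}\|P_V^\perp e_j\|_2=N^{-2\gamma_*}\|P_V^\perp e_j\|_2.$$
At most $2m$ indices have $\|P_Ve_j\|_2^2>\frac12$. Hence some fixed $j$ satisfies $D_S(x_j)\ge N^{-2\gamma_*}/\sqrt2$ with probability at least $\frac12$.

Suppose next that $p<2$. For $\xi\in\{\pm1\}^N$, let $x_\xi=N^{-\nu/2-1}\xi\in T$, supported on level $N$. By (8),
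$$D_S(x_\xi)\ge N^{-\nu-2}\min_{v\in V}\|\xi-v\|_1.$$
Count zero coordinates as negative. By the Sauer–Shelah lemma, the vectors of $V$ have at most $(eN/m)^m$ sign patterns. By Hoeffding's inequality, a uniform $\xi$ is within Hamming distance $N/4$ of a given pattern with probability at most $e^{-N/8}$.

We have $(eN/m)^me^{-N/8}\le\frac12$, and each sign disagreement contributes at least one to $\|\xi-v\|_1$. By Fubini's theorem, some fixed $\xi$ satisfies $D_S(x_\xi)\ge N^{-s}/4=N^{-2\gamma_*}/4$ with probability at least $\frac12$.

In both cases, Proposition 1(b) proves part (b). ∎

### B. The embeddings $S_\beta$

Take $B=C^\beta$. The image under $B$ of the cube in (9) has radius $r:=N^{-s(\beta+1/2)}$ and Gaussian width $r\sqrt{2N/\pi}\ge9r\sqrt m$. Hence $r(81m)\ge r$.

If $\beta\le\beta_*$, take $u=re_{1,1}$, which lies in $T_r$ by (9). Then (8) gives
$$\mathcal Z(81m)\ge r\asymp m^{-2\gamma(\beta)}.$$

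If $\beta>\beta_*$ and $p\ge2$, let $M$ be the smallest level with $M^{-(s\beta+h)}\le r$. This level is polynomial in $m$. The vector $u=M^{-h}e_{M,1}$ lies in $T_r$, so
$$\mathcal Z(81m)\ge M^{-2h}\asymp r^{2h/(s\beta+h)}\asymp m^{-2\gamma(\beta)}.$$

Theorem 2 settles these two cases. If $\beta>\beta_*$ and $p<2$, then $\gamma(\beta)=\gamma_*$ and part (b) applies. This proves the lower bound in part (a). ∎

### C. Oblivious embeddings

The class $\mathcal A_\nu$ is invariant under $A\mapsto AO$ for orthogonal $O$. The quantity (5) for the triple $(AO,S,O^\top x)$ equals that for $(A,OS,x)$.

If $O$ is uniformly distributed and independent of $S$, then $\operatorname{range}(OS)$ is contained in a uniformly distributed $m$-dimensional subspace. Such a subspace has the law of $\operatorname{range}(S_0)$. By (13) with $B=I$ and Fubini's theorem, some fixed $O$ satisfies
$$\mathbb P\{D_{OS}(x)\ge\mathcal Z(81m)/3\}\ge0.72.$$
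The previous subsection gives $\mathcal Z(81m)\gtrsim m^{-s/2}$. Proposition 1(b), applied to $AO$, proves part (c). ∎

## Appendix C. Analysis of the hybrid sketch

### A. Proof of Lemma 2

Let $j=\lfloor k/2\rfloor$. Theorem 10.6 of [6] gives, for a universal constant $c$,
$$\mathbb E\|P^\perp C^{1/2}\|_2\le c\Big(\sqrt{c_{j+1}}+\Big(\frac1j\sum_{l>j}c_l\Big)^{1/2}\Big).$$
By (6) and (14) with $t=2^{-s}j$, the right-hand side is $\lesssim k^{-s/2}$. Hence $\zeta:=1+k^{s/2}\|P^\perp C^{1/2}\|_2$ has $\mathbb E\zeta\lesssim1$.

Let $v$ be a unit vector in the range of $P^\perp$. Since $2\beta_*\le1$, (7) and Hölder's inequality give
$$\|Av\|_{L_p}\le K\|C^{1/2}v\|_2^{2\beta_*}\le K\zeta k^{-h}.$$
By (2), this bounds $\operatorname{rad}(P^\perp T)$.

Next, the case $p=2$ of (6) gives
$$\|P^\perp a_i\|_2\le\|\Pi_ka_i\|_2+\|P^\perp C^{1/2}\|_2\,\|C^{-1/2}\Pi_k^\perp a_i\|_2\le\kappa_2\,\zeta\,k^{-\nu/2}.$$
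The last claim follows from $\omega(P^\perp T)=\mathbb E_g\|AP^\perp g\|_{L_p}\le\sqrt p\,\max_i\|P^\perp a_i\|_2$. ∎

### B. Proof of Theorem 3

Put $V=P^\perp T$, $v=P^\perp x^*$ and $\Delta=\widehat x_Q-x^*$. Then $P^\perp\Delta\in2V$. Define
$$X:=\sup_{u\in V}\Big\langle u,\ v-\frac1kGG^\top v\Big\rangle,\qquad Y:=\sup_{u\in V}\Big|\frac{\|G^\top u\|_2}{\sqrt k}-\|u\|_2\Big|.$$
Since $QQ^\top=P+\frac1kP^\perp GG^\top P^\perp$, inequality (4) gives
$$\|P\Delta\|_2^2+\frac1k\|G^\top P^\perp\Delta\|_2^2\le\langle\Delta,(I-QQ^\top)x^*\rangle\le2X.$$
It follows that
$$\|\Delta\|_2\le\|P\Delta\|_2+\frac{\|G^\top P^\perp\Delta\|_2}{\sqrt k}+2Y\le2\sqrt X+2Y.$$
As $V$ is symmetric, the matrix deviation inequality [17, Theorem 9.1.1] states that $\mathbb EY\le c\,\omega(V)/\sqrt k=cW$ for a universal constant $c$.

To bound $X$, assume $v\ne0$ and let $\chi=\|G^\top v\|_2/\|v\|_2$. Then $\chi^2$ is chi-square with $k$ degrees of freedom. Conditionally on $G^\top v$, the vector $GG^\top v$ has the law of $\chi^2v+\chi\|v\|_2\,g'$, where $g'$ is standard Gaussian on $v^\perp$.

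Jensen's inequality gives $\mathbb E\sup_{u\in V}\langle u,g'\rangle\le\omega(V)$, and symmetry gives $\operatorname{rad}(V)\le\sqrt{\pi/2}\,\omega(V)$. Therefore
$$\mathbb EX\le\|v\|_2\Big(\operatorname{rad}(V)\sqrt{\frac2k}+\frac{\omega(V)}{\sqrt k}\Big)\le3W\|v\|_2.$$
This proves (10).

For the second claim, we may again assume $p\ge2$. Lemma 2 gives $W\lesssim\sqrt p\,\zeta k^{-s/2}$ and $\|P^\perp x^*\|_2\le K\zeta k^{-h}$. Substituting in (10) and averaging over $\widetilde S$,
$$\mathbb E\|\widehat x_Q-x^*\|_2\lesssim K^{1/2}p^{1/4}\,k^{-h/2-s/4}+\sqrt p\;k^{-s/2},$$
with a hidden constant independent of $p$. Since $h\le s/2$, this is $\lesssim m^{-\gamma_*}$. For the $L_\infty$ norm, take $p=3+\log n$ as in Section III. ∎
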